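# The Fractional Rank of a Cone and the Approximability of Packing Programs with Extreme Ray Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a proper cone $K\subset\Re^d$ whose extreme rays form a closed set. We consider maximizing a linear function under packing constraints, with each of arbitrarily many blocks of variables confined to the extreme rays of $K$. Tseng's analysis bounds the loss of the convex relaxation by the Carathéodory number of $K$. We ask whether, for a given $K$, any efficient method can do better. We show that the worst-case loss of the relaxation is exactly a fractional Carathéodory number, and that for every such $K$ it is NP-hard to approximate the problem within any smaller constant. The two numbers agree for semidefinite, second-order and polyhedral cones. However, there are cones of dimension $2^r-1$ for which the fractional number is at most 2 and the ordinary one is $r$. For approximate decompositions, this separation is the largest possible up to an additive constant. For second-order cones of dimension at least 4, we also find the best possible ratio, unless P = NP, when a normalization constraint is added and a strictly feasible point with nonnegative objective value is known.

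**Key words.** Conic program relaxation, extreme rays, Carathéodory number, second-order cone program, hardness of approximation.

## 1 Introduction

A performance bound for a convex relaxation leaves open whether some other algorithm performs better. For constraint satisfaction problems this has a general answer: assuming the Unique Games Conjecture, the gap of a standard relaxation is also the limit of polynomial-time approximation [4, 8]. We give an answer of the same kind, assuming only P ≠ NP, for the conic programs with extreme ray constraints introduced by Tseng [11].

Let $K\subset\Re^d$, $d\ge2$, be a proper cone, i.e., closed, convex, pointed and with nonempty interior. Let $K^*$ be its dual cone, and write $y\preceq x$ if $x-y\in K$. Given a set $S\subset K$, consider

$$\begin{array}{rll} v_{\rm ECP}:= & \sup & \sum_{j=1}^J\langle b^{0j},x^j\rangle\\ & \text{s.t.} & \sum_{j=1}^J\langle b^{kj},x^j\rangle\le1,\quad k=1,\dots,m,\\ & & x^j\in S,\quad j=1,\dots,J,\end{array}\tag{1}$$

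and its relaxation

$$\begin{array}{rll} v_{\rm CP}:= & \max & \sum_{j=1}^J\langle b^{0j},x^j\rangle\\ & \text{s.t.} & \sum_{j=1}^J\langle b^{kj},x^j\rangle\le1,\quad k=1,\dots,m,\\ & & x^j\in K,\quad j=1,\dots,J.\end{array}\tag{2}$$

This is the block form used in [11, Sections 3 and 4], written as a maximization. The sets $K$ and $S$ are fixed, while $J$, $m$ and the coefficients form the input.

**Assumption 1** *$S$ is closed, $tS\subset S$ for all $t\ge0$, and $\mathrm{conv}\,S=K$.*

**Assumption 2** *(a) $b^{kj}\in K^*$ for all $k\ge1$ and all $j$. (b) Problem (2) has an optimal solution $x^*$.*

The main case is $S=\mathrm{extr}K$, the union of the extreme rays. If this set is not closed, we take its closure, which leaves $v_{\rm ECP}$ unchanged. We do not show $S$ in the notation below.

Let $\mathrm{rank}K$ be the least $r$ such that every point of $K$ is a sum of $r$ elements of $S$. By Carathéodory's theorem, $\mathrm{rank}K\le d$. Decomposing each block of $x^*$ and keeping its best term gives $v_{\rm CP}\le\mathrm{rank}K\cdot v_{\rm ECP}$. This is the bound of [11, Theorem 2] when $m$ is large. Our question is:

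*For a given cone, is $\mathrm{rank}K$ the best factor that an efficient algorithm can guarantee? If not, what is?*

The answer uses the sets $S(x):=\{y\in S:y\preceq x\}$, $x\in K$, which are compact and contain 0. Define

$$\tau(x):=\min\{t\ge0:\ x\in t\,\mathrm{conv}\,S(x)\},\qquad \mathrm{frank}K:=\sup_{x\in K}\tau(x).\tag{3}$$

We call $\mathrm{frank}K$ the *fractional rank* of $K$. Every term in a decomposition of $x$ lies in $S(x)$, so $1\le\mathrm{frank}K\le\mathrm{rank}K$. By the separation theorem, for $t>0$,

$$\tau(x)\le t\iff\langle c,x\rangle\le t\max_{y\in S(x)}\langle c,y\rangle\quad\text{for all }c.\tag{4}$$

We show that $\mathrm{frank}K$ is the worst-case loss of (2) and that no smaller constant can be guaranteed in polynomial time unless P = NP (Theorems 1 and 2). Sections 2–4 show that $\mathrm{frank}K=\mathrm{rank}K$ for the usual cones. In particular, the ratio $1/2$ that Tseng obtained from second-order cone programming (SOCP) cannot be improved. Section 5 shows that, in general, no function of $\mathrm{frank}K$ bounds $\mathrm{rank}K$. Section 6 treats the normalized problem left open at the end of [11].

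The function $\tau$ is due to Fawzi and Parrilo [1], who used it to bound from below the nonnegative rank and the cp-rank of a given matrix. To our knowledge, its supremum over a cone has not been linked to approximability. Other work on general cones concerns exactness of relaxations [5], upper bounds on $\mathrm{rank}K$ [3], and sparsification of sums [9]. Our source of NP-hardness is a theorem of Guruswami and Lee [2], stated below. Theorem 3 is a conic analogue of Lovász's comparison of integral and fractional covers [6].

For $\alpha>0$, call $(z,c)$ an *$\alpha$-witness* if $z\in K$, $c$ is rational, $\langle c,z\rangle>1$, and $\langle c,y\rangle<1/\alpha$ for all $y\in S(z)$.

**Lemma 1** *Under Assumption 1, an $\alpha$-witness exists whenever $0<\alpha<\mathrm{frank}K$. For any $\alpha$-witness $(z,c)$, there are rational $a^1,\dots,a^\ell\in\mathrm{int}K^*$, $\ell\ge1$, such that $\langle a^i,z\rangle<1$ for all $i$, and*

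$$y\in S,\quad\langle a^i,y\rangle\le1\ \ \forall i\quad\Longrightarrow\quad\langle c,y\rangle<1/\alpha.\tag{5}$$

**Proof.** Take $z$ with $\tau(z)>\alpha$. By (4), some $c$ satisfies $\langle c,z\rangle>\alpha\max_{y\in S(z)}\langle c,y\rangle\ge0$. Scale $c$ so that 1 lies strictly between the two sides of the strict inequality. Since $S(z)$ is compact, we may then perturb $c$ to be rational.

Now let $(z,c)$ be any $\alpha$-witness, and let $\mathcal A$ be the set of rational $a\in\mathrm{int}K^*$ with $\langle a,z\rangle<1$. Its closure is $\{a\in K^*:\langle a,z\rangle\le1\}$. Hence, if $\langle a,y\rangle\le1$ for all $a\in\mathcal A$, then scaling gives $\langle a,y\rangle\le\langle a,z\rangle$ for all $a\in K^*$, i.e., $y\preceq z$. It follows that the compact sets

$$\{y\in S:\ \langle a,y\rangle\le1,\ \langle c,y\rangle\ge1/\alpha\},\qquad a\in\mathcal A,$$

have empty intersection. So do finitely many of them, which is (5). ■

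**Theorem 1** *Under Assumptions 1 and 2, let $x^j$ maximize $\langle b^{0j},\cdot\rangle$ over $S(x^{*j})$, for $j=1,\dots,J$. Then $x$ is feasible for (1), with objective value at least $v_{\rm CP}/\mathrm{frank}K$. For every $0<\alpha<\mathrm{frank}K$, some instance with $J=1$ has $v_{\rm CP}>\alpha v_{\rm ECP}$.*

**Proof.** Feasibility follows from $x^j\preceq x^{*j}$ and Assumption 2(a). The bound follows by applying (4) to each block. For the last claim, use the objective $c$ and the constraints $\langle a^i,x\rangle\le1$ from Lemma 1. Then $v_{\rm CP}>1$ and $v_{\rm ECP}\le1/\alpha$. ■

The rounding step consists of $J$ independent problems in $d$ variables each. We make no claim about the cost of solving these, or (2), for an arbitrary cone. The next theorem needs no such claim, because its reduction uses only finitely many fixed rational vectors.

A set of vertices of a hypergraph is *independent* if it contains no edge. We use the following result.

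**Theorem (Guruswami and Lee [2]).** *Fix integers $q,Q\ge2$ and $\delta>0$. Given a $qQ$-uniform hypergraph, it is NP-hard to distinguish between these cases:*

- *(Y) The vertices can be colored with $q$ colors so that every edge contains each color at least $Q-1$ times.*
- *(N) Every independent set contains at most a fraction $\delta$ of the vertices.*

**Theorem 2** *Under Assumption 1, fix $1\le\alpha<\mathrm{frank}K$. For instances of (1) with rational data satisfying Assumption 2, it is NP-hard to distinguish $v_{\rm ECP}>1$ from $v_{\rm ECP}<1/\alpha$. This remains true if every constraint involves a bounded number of blocks and $b^{0j}=c/J$ for all $j$, where $(z,c)$ is any prescribed $\alpha$-witness.*

**Proof.** By compactness, $(z,c)$ is an $\alpha'$-witness for some $\alpha'>\alpha$. Take $a^1,\dots,a^\ell$ from Lemma 1, applied with $\alpha'$. Write

$$z=\frac1d(e^1+\dots+e^d),\qquad e^1,\dots,e^d\in S,$$

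allowing zero terms. Let $M:=\max\{\langle c,y\rangle:y\in K,\ \langle a^1,y\rangle\le d\}$, which is finite and nonnegative. Choose $Q\ge2$ and $\delta>0$ with

$$\Big(1+\frac{d-1}Q\Big)\langle a^i,z\rangle\le1\quad\forall i,\qquad\frac1{\alpha'}+\ell\delta M<\frac1\alpha.$$

Given a $dQ$-uniform hypergraph with vertices $1,\dots,J$, form the problem

$$\begin{array}{ll}\sup&\frac1J\sum_{j=1}^J\langle c,x^j\rangle\\ \text{s.t.}&\frac1{dQ}\sum_{j\in E}\langle a^i,x^j\rangle\le1\quad\text{for every edge }E\text{ and every }i,\\ &\frac1d\langle a^1,x^j\rangle\le1,\quad x^j\in S,\quad j=1,\dots,J.\end{array}\tag{6}$$

It has polynomial size. Its relaxation has a compact feasible set, so Assumption 2 holds.

Suppose (Y) holds with $q=d$ and coloring $\chi$. For $s=1,\dots,d$, put $x^j:=e^{\chi(j)+s}$, with indices modulo $d$. No color occurs more than $Q+d-1$ times in an edge. Hence

$$\frac1{dQ}\sum_{j\in E}x^j\ \preceq\ \Big(1+\frac{d-1}Q\Big)z$$

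for every edge $E$. Also $x^j\preceq dz$ for every $j$. Thus each of the $d$ shifts is feasible. Their objective values average to $\langle c,z\rangle$, so $v_{\rm ECP}>1$.

Suppose (N) holds, and let $x$ be feasible. For each $i$, the set $\{j:\langle a^i,x^j\rangle>1\}$ is independent, since an edge inside it would violate its constraint. These $\ell$ sets contain at most $\ell\delta J$ vertices in total, and each such vertex has $\langle c,x^j\rangle\le M$. Every other vertex has $\langle c,x^j\rangle<1/\alpha'$ by (5). Thus $v_{\rm ECP}\le1/\alpha'+\ell\delta M<1/\alpha$. ■

The fractional rank is tied to the length of approximate decompositions. For $0<\epsilon<1$, let $\mathrm{rank}_\epsilon K$ be the least $r$ such that, for every $x\in K$, there are $y^1,\dots,y^r\in S$ with

$$(1-\epsilon)x\ \preceq\ y^1+\dots+y^r\ \preceq\ x.$$

Clearly $\mathrm{rank}_\epsilon K\le\mathrm{rank}K$.

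**Theorem 3** *Under Assumption 1,*

$$(1-\epsilon)\,\mathrm{frank}K\ \le\ \mathrm{rank}_\epsilon K\ \le\ \Big\lceil\mathrm{frank}K\cdot\ln\frac{d+1}\epsilon\Big\rceil.$$

*If $\mathrm{frank}K\le2$, then also $\mathrm{rank}_\epsilon K\le\lceil\log_2((d+1)/\epsilon)\rceil$.*

**Proof.** Let $r=\mathrm{rank}_\epsilon K$ and $x\in K$. Then $x$ is a sum of $r$ elements of $S(x)$ and a remainder $w$ with $0\preceq w\preceq\epsilon x$. Apply this to $w$, and continue. At stage $i=0,1,\dots$ the new terms lie in $\epsilon^iS(x)$, and the remainders tend to 0. Hence, for every $c$,

$$\langle c,x\rangle\le\frac r{1-\epsilon}\max_{y\in S(x)}\langle c,y\rangle,$$

and (4) gives the lower bound.

For the upper bounds, let $\rho\ge\mathrm{frank}K$. For $r\ge0$, let $R_r$ be the set of points of $K$ of the form $x-y^1-\dots-y^r$ with all $y^i\in S$. Every $w\in K$ satisfies $w/\rho\in\mathrm{conv}\,S(w)$, and so

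$$(1-1/\rho)w\in\mathrm{conv}\{w-y:y\in S(w)\}.$$

By induction, $(1-1/\rho)^rx\in\mathrm{conv}\,R_r$. Write this point as a convex combination of $d+1$ elements of $R_r$. One of them, $w$, has weight at least $1/(d+1)$, and the others lie in $K$. Therefore $w\preceq(d+1)(1-1/\rho)^rx$. Taking $\rho=\mathrm{frank}K$ or $\rho=2$, with the stated $r$, gives $w\preceq\epsilon x$. ■

In what follows, $\mathcal S^n_+$ is the cone of $n\times n$ real symmetric positive semidefinite matrices, and $\mathbf 1$ is the vector of ones.

## 2 Semidefinite Cone

Suppose, for some $1\le s\le n$,

$$K=\mathcal S^n_+,\qquad S=\{x\in K:\ x\text{ has matrix rank at most }s\}.\tag{7}$$

Then $\mathrm{rank}K=\lceil n/s\rceil$, and $s=1$ gives $S=\mathrm{extr}K$.

**Lemma 2** *If (7) holds, then $\mathrm{frank}K=n/s$.*

**Proof.** Every $y\in S(I)$ has trace at most $s$, so $\tau(I)\ge n/s$ by (4). Conversely, write $x\in K$ as a sum of $n$ elements of $K$ of matrix rank at most 1. The $n$ sums of $s$ cyclically consecutive terms lie in $S(x)$, and their average is $(s/n)x$. ■

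Thus, with rank-one blocks of fixed order $n\ge2$, no constant factor below $n$ can be guaranteed unless P = NP. This is consistent with the $O(\log m)$ bound of [7], since $m$ is unbounded in Theorem 2.

## 3 Norm-Epigraph Cones

Suppose $n\ge2$, $\|\cdot\|$ is a norm on $\Re^{n-1}$, and

$$K=\{(t,u):t\ge\|u\|\},\qquad S=\{(t,u):t=\|u\|\}.\tag{8}$$

For a $p$-norm with $1<p<\infty$, we have $S=\mathrm{extr}K$.

**Lemma 3** *If (8) holds, then $\mathrm{frank}K=\mathrm{rank}K=2$. For $1\le\alpha<2$ and rational $\kappa\in(1,2/\alpha)$, the points $z=(1,0)$ and $c=(\kappa,0)$ form an $\alpha$-witness.*

**Proof.** Writing $u=\|u\|e$ with $\|e\|=1$, we have

$$(t,u)=\tfrac12(t+\|u\|)(1,e)+\tfrac12(t-\|u\|)(1,-e),$$

so $\mathrm{rank}K\le2$. If $(t,u)\in S(z)$, then $1-t\ge\|u\|=t$, so $t\le1/2$. This proves the claim about $(z,c)$, and by (4) it gives $\tau(z)\ge2$. ■

By Theorem 2, for any fixed norm, it is NP-hard to approximate

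$$\begin{array}{ll}\max&\sum_{j=1}^J\|u^j\|\\ \text{s.t.}&\sum_{j=1}^J\big(a_1^{kj}\|u^j\|+(a_2^{kj})^Tu^j\big)\le1,\quad k=1,\dots,m,\end{array}$$

within any constant factor below 2, even though $a_1^{kj}$ is at least the dual norm of $a_2^{kj}$. For the 2-norm, this is a special case of the problem in [11, Section 4], where the factor 2 is attained by SOCP relaxation. So semidefinite relaxations, or any other polynomial-time method, cannot improve on that constant unless P = NP.

## 4 Polyhedral Cones

**Lemma 4** *If $K\subset\Re^d$ is a proper polyhedral cone and $S=\mathrm{extr}K$, then $\mathrm{frank}K=\mathrm{rank}K=d$.*

**Proof.** Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_d=K$ with $\dim F_i=i$, and points $e^i\in F_i\setminus F_{i-1}$. Use $e^1,\dots,e^d$ as the coordinate basis, so that $\Re^d_+\subset K$. If the last nonzero coordinate of $y\in K$ is the $i$th, then $y\in F_i$. That coordinate is then positive, since $F_{i-1}$ is a facet of $F_i$.

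Fix $0<\delta<1$, and multiply the $i$th coordinate by $T^i$ for each $i$. This changes neither $\mathrm{frank}K$ nor the inclusion $\Re^d_+\subset K$. There are finitely many extreme rays. So, for large $T$, each has a generator with coordinate sum 1 that is within $\delta$ of a coordinate vector in the $\infty$-norm. Consequently $w_i\ge-\delta\,\mathbf 1^Tw$ for all $w\in K$ and all $i$.

Let $y\in S(\mathbf 1)$ and $t:=\mathbf 1^Ty\ge0$. For some $i$ we have $y_i\ge(1-\delta)t$, while $\mathbf 1-y\in K$ gives $y_i\le1+\delta d$. By (4),

$$\tau(\mathbf 1)\ge\frac{d(1-\delta)}{1+\delta d}.$$

Let $\delta\to0$. ■

## 5 Truncated Orthants

We now construct cones for which the bound $\mathrm{rank}K$ is far from optimal. They also have the halfspace property that Tseng assumes, and that Sturm and Zhang [10] proved for $\mathcal S^n_+$: whenever $x\in K$ and $\langle b,x\rangle\le0$, the point $x$ is a sum of elements $y\in\mathrm{extr}K$ with $\langle b,y\rangle\le0$.

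Fix $r\ge2$. Let $V$ be the set of nonzero vectors in $\mathbb F_2^r$, and let $d:=|V|=2^r-1$. For $a\in V$, let $Z_a:=\{v\in V:a\cdot v=0\}$. The complements of these sets are a standard example of the gap between integral and fractional set cover [13]. Suppose

$$K=\{x\in\Re^V_+:g(x)\ge0\},\qquad g(x):=\min_{a\in V}\sum_{v\in Z_a}x_v-\frac{\|x\|_2}{4d}.\tag{9}$$

The function $g$ is concave and positively homogeneous, and $g(\mathbf 1)>0$. So $K$ is a proper cone, defined by nonnegativity and $d$ second-order cone inequalities.

**Theorem 4** *If (9) holds, then $S:=\mathrm{extr}K$ is closed, $K$ has the halfspace property, and*

$$\mathrm{frank}K\le2,\qquad\mathrm{rank}_{1/2}K=\mathrm{rank}K=r.$$

**Proof.** We use repeatedly that $g(x)\le0$ if $x$ vanishes on some $Z_a$.

*Extreme rays.* We claim that $S=\{x\ge0:g(x)=0\}$, which is closed. Let $x\ge0$, $g(x)=0$, and $x=y+z$ with $y,z\in K$. For an $a$ attaining the minimum in $g(x)$,

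$$\|x\|_2=4d\sum_{v\in Z_a}(y_v+z_v)\ge\|y\|_2+\|z\|_2.$$

So $y$ and $z$ are multiples of $x$, and $x\in S$.

Now let $x\ge0$ and $g(x)>0$. Any two distinct elements of $V$ are linearly independent, so both lie outside some $Z_a$. Hence $x$ has at least three nonzero coordinates. Given any $b$, there is then a vector $h$, not a multiple of $x$, that is supported on these coordinates and has $\langle b,h\rangle=0$. For small $t$, we have $x\pm th\in K$. Thus $x$ does not generate an extreme ray of $K\cap\{y:\langle b,y\rangle\le0\}$. Taking $b=0$ proves the claim. Taking general $b$ proves the halfspace property, since this intersection is generated by its extreme rays.

*Upper bound on the rank.* Let $x\ge0$ and $g(x)>0$. We first show:

$$x=\sum_{i=1}^sy^i,\ \ y^i\ge0,\ \ g(y^i)\le0\quad\Longrightarrow\quad x\text{ is a sum of }s\text{ elements of }S.\tag{10}$$

Indeed, $g(y^i+tx)\ge g(y^i)+tg(x)$ for $t\ge0$, so $y^i+t_ix\in S$ for some $t_i\ge0$. These $s$ points sum to a positive multiple of $x$, which proves (10).

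For $i=1,\dots,r$, let $y^i$ be the restriction of $x$ to those $v$ whose first nonzero entry is the $i$th. Then $y^i$ vanishes on $Z_a$, where $a$ is the $i$th coordinate vector. So (10) gives $\mathrm{rank}K\le r$.

*Lower bound on the rank.* Suppose $\frac12\mathbf 1\preceq y^1+\dots+y^s\preceq\mathbf 1$ with $y^i\in S$ and $s<r$. As $K\subset\Re^V_+$, these inequalities hold coordinatewise. For each $i$, let $a_i$ attain the minimum in $g(y^i)=0$. Since $s<r$, some $v\in V$ lies in every $Z_{a_i}$. Then

$$\frac12\le\sum_iy^i_v\le\frac1{4d}\sum_i\|y^i\|_2\le\frac1{4d}\sum_i\|y^i\|_1\le\frac14,$$

a contradiction. Hence $\mathrm{rank}_{1/2}K\ge r$.

*Fractional rank.* Let $x\in K$. If $g(x)=0$, then $\tau(x)\le1$. Otherwise, let $z^a$ be the restriction of $x$ to $Z_a$, so that $g(x-z^a)\le0$. If $g(z^a)\le0$ for some $a$, then (10) gives $\tau(x)\le2$.

In the remaining case, $z^a\in K$ for every $a$. By continuity, there is $s_a\in(0,1]$ with $y^a:=x-s_az^a\in S$. Since $x-y^a=s_az^a\in K$, we have $y^a\in S(x)$. Each $v$ lies in exactly $N:=(d-1)/2$ of the sets $Z_a$. Thus

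$$\sum_{a\in V}\frac{y^a}{s_a}=(W-N)x,\qquad W:=\sum_{a\in V}\frac1{s_a}\ge d>2N,$$

and $\tau(x)\le W/(W-N)<2$. ■

For these cones the bound of [11] is $\min\{m-1,r\}$, whereas Theorem 1 gives 2. The points used in the last step of the proof are found by solving quadratic equations, so the rounding is explicit.

By Theorem 3, every cone of dimension $2^r-1$ with fractional rank at most 2 has $\mathrm{rank}_{1/2}K\le r+1$. So the example is extremal for approximate decompositions, up to one term. We do not know whether the exact rank is always $O(\mathrm{frank}K\cdot\log d)$ when $S=\mathrm{extr}K$ is closed.

## 6 Further Extensions

Suppose (8) holds with the 2-norm, so that $K^*=K$. Add to (1) and (2) the normalization constraint

$$\sum_{j=1}^J\langle b^{m+1,j},x^j\rangle=1,\qquad b^{m+1,j}\in K^*,\tag{11}$$

and call the optimal values $v_{\rm ECP'}$ and $v_{\rm CP'}$. Scaling a solution down no longer preserves feasibility. As in [11, Section 5], we therefore add the following assumption, for a given $\varpi\in[0,1)$.

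**Assumption 3** *Assumption 2(a) holds, and the normalized relaxation has an optimal solution $x^*$. We are given $\bar x\in S^J$ satisfying (11), with nonnegative objective value and $\sum_j\langle b^{kj},\bar x^j\rangle\le\varpi$ for $k=1,\dots,m$.*

For the semidefinite cone, Tseng [12] obtained a ratio depending on $\varpi$ and on the number of constraints. In [11] he left open the corresponding construction for products of norm-epigraph cones. Wang and Xia [14] gave a dimension-free ratio for uniform quadratic optimization, which is a one-block case. Define

$$\beta(\varpi):=\begin{cases}\dfrac{1-2\varpi}{2-2\varpi},&0\le\varpi\le1/3,\\[2ex] \Big(\dfrac{1-\varpi}{1+\varpi}\Big)^2,&1/3\le\varpi<1.\end{cases}$$

**Theorem 5** *Let $K$ be the second-order cone in $\Re^n$, and let $S=\mathrm{extr}K$.*

*(a) If $n\ge4$ and Assumption 3 holds, then we can construct from $x^*$ and $\bar x$ a feasible solution of the normalized problem with objective value at least $\beta(\varpi)\,v_{\rm CP'}$.*

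*(b) Fix $n\ge3$, a rational $\varpi\in(0,1)$, and $\beta'\in(\beta(\varpi),1)$. For rational instances satisfying Assumption 3, it is NP-hard to distinguish $v_{\rm ECP'}\ge1$ from $v_{\rm ECP'}\le\beta'$.*

**Proof of (a).** Write $\beta=\beta(\varpi)$. Put

$$(A,B):=\begin{cases}(2-2\beta,\ 2\beta),&\varpi\le1/3,\\(1+\sqrt\beta,\ \sqrt\beta),&\varpi>1/3,\end{cases}\qquad\lambda:=\beta/B.$$

In both cases,

$$\varpi A+B=1,\qquad\lambda\le1/2,\qquad1-\beta=(1-\lambda)A.$$

Fix a block $j$, and let $z:=(1-\beta)\bar x^j+\beta x^{*j}$ and $\hat z:=A\bar x^j+Bx^{*j}$. We will find $x^j\in S$ with

$$x^j\preceq\hat z,\qquad\langle b^{m+1,j},x^j\rangle=\langle b^{m+1,j},z\rangle,\qquad\langle b^{0j},x^j\rangle\ge\langle b^{0j},z\rangle.\tag{12}$$

Summing over $j$ then shows that each packing constraint has value at most $\varpi A+B=1$, that (11) holds, and that the objective value is at least $\beta v_{\rm CP'}$.

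Choose a nonzero $e\in S$ with $\bar x^j=\mu e$, $\mu\ge0$. Subtract from $x^{*j}$ the largest multiple of $e$ that leaves a point of $K$. This gives $x^{*j}=\gamma e+\gamma'e'$, with $\gamma,\gamma'\ge0$ and $e'\in S$ linearly independent of $e$. Write $z=pe+qe'$ and $\hat z=Pe+Qe'$. Then

$$p=(1-\lambda)A\mu+\lambda B\gamma\le(1-\lambda)P,\qquad q=\lambda Q.$$

Hence $P\ge p$, $Q\ge q$, and $(P-p)(Q-q)\ge\lambda(1-\lambda)PQ\ge pq$.

Let $[(t,u),(t',u')]:=tt'-u^Tu'$. Then $[e,e]=[e',e']=0$ and $[e,e']>0$. The form is negative definite on the subspace that is $[\cdot,\cdot]$-orthogonal to $e$ and $e'$. This subspace has dimension $n-2\ge2$, so it contains a vector $w$ with

$$\langle b^{m+1,j},w\rangle=0,\qquad\langle b^{0j},w\rangle\ge0,\qquad[w,w]=-2pq\,[e,e'].$$

Let $x^j:=z+w$. Then

$$[x^j,x^j]=0,\qquad[\hat z-x^j,\hat z-x^j]=2\big((P-p)(Q-q)-pq\big)[e,e']\ge0.$$

Both $x^j$ and $\hat z-x^j$ have a nonnegative product with $e+e'\in\mathrm{int}K$ under this form. Thus $x^j\in S$ and $\hat z-x^j\in K$, and (12) holds. ■

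**Proof of (b).** Fix a rational $\epsilon\in(0,1/4]$, to be chosen later. Apply Theorem 2 with $1/\alpha=1/2+\epsilon$ and the witness from Lemma 3. We obtain instances with a linear objective $f$ and constraint functions $g_1,\dots,g_m$, all nonnegative on $K^J$. By homogeneity, it is NP-hard to distinguish between these cases:

- (Y) Some $x\in S^J$ has $f(x)=1$ and $\max_kg_k(x)\le1$.
- (N) Every $x\in S^J$ has $f(x)\le(1/2+\epsilon)\max_kg_k(x)$.

Add one block $x^0=(p+q,\ p-q,\ 2w)$ with $w\in\Re^{n-2}$. It lies in $K$ exactly when $p,q\ge0$ and $\|w\|_2^2\le pq$. It lies in $S$ when, in addition, the last inequality is an equality. Let

$$\Gamma:=\{(\nu,a)\in[0,1]\times\Re^{n-2}:\ \|a\|_2^2\le\varpi(1-\nu)\}.$$

Choose a finite rational $\epsilon$-dense subset $\Gamma_\epsilon$ of $\Gamma$. Include in it $(1,0)$ and every $(0,a)$ for which $a$ is $\pm\varpi$ times a coordinate vector. Put

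$$\sigma:=\frac{2\varpi^2}{(1-\varpi)(1-2\varpi)}\in(0,1)\ \text{ if }\varpi<1/3,\qquad\sigma:=1\ \text{ otherwise}.$$

Consider

$$\begin{array}{ll}\sup&\sigma q+(1-\sigma)f(x)\\ \text{s.t.}&\varpi p+(1-\nu)q+2a^Tw+\nu g_k(x)\le1,\quad(\nu,a)\in\Gamma_\epsilon,\ \ k=1,\dots,m,\\ &p+(1-\epsilon)q+\epsilon f(x)=1,\\ &x^0\in S,\quad x\in S^J.\end{array}\tag{13}$$

Every coefficient block in the constraints lies in $K^*$, and the relaxation has a compact feasible set. The point with $p=1$ and all other variables zero serves as $\bar x$. So Assumption 3 holds. In case (Y), taking $(p,q,w)=(0,1,0)$ gives $v_{\rm ECP'}\ge1$.

It remains to show that, for some $\epsilon$, case (N) always gives $v_{\rm ECP'}\le\beta'$. Suppose not. Then along a sequence $\epsilon\to0$ there are (N) instances with feasible points of objective value above $\beta'$. For each such point, put $t:=f(x)$ and $G:=\max_kg_k(x)$.

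The constraints for $(1,0)$ give $G\le1$, and hence $t\le3/4$. Since $\|w\|_\infty\ge\sqrt{pq/n}$, the constraints with $\nu=0$ give

$$\varpi p+q+2\varpi\sqrt{pq/n}\le1.$$

The normalization reads $p=(1-\epsilon)(1-q)+\epsilon(1-t)$, so $p>0$ and $1-q\le2p$. Thus $\varpi\sqrt{pq/n}\le p$, which gives $p\ge\varpi^2q/n$.

The quantities $p,q,w,t,G$ are bounded, so we may pass to a limit. In the limit,

$$p+q=1,\qquad p>0,\qquad t\le G/2,\qquad\sigma q+(1-\sigma)t\ge\beta',$$

and the packing constraints hold, with $G$ in place of $g_k(x)$, for all $(\nu,a)\in\Gamma$. Putting $\nu=1-s^2$ and maximizing over $a$ yields

$$\varpi p+s^2q+2s\sqrt{\varpi pq}+(1-s^2)G\le1\qquad\forall s\in[0,1].\tag{14}$$

*Case 1: $\varpi\ge1/3$.* Taking $s=1$ gives $\varpi(1-q)\le(1-\sqrt q)^2$. Since $q<1$, this implies $\sqrt q\le(1-\varpi)/(1+\varpi)$. So the objective value $q$ is at most $\beta(\varpi)$, a contradiction.

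*Case 2: $\varpi<1/3$.* Let $B:=\max\{G,\ q+\sqrt{\varpi pq}\}$. If $B=q$, then $q=G=0$ and the objective value is 0. Hence $B>q$. Take $s:=\sqrt{\varpi pq}/(B-q)\le1$. Either $G=B$ or $s=1$, so we may replace $G$ by $B$ in (14). This gives

$$\frac{\varpi pB}{B-q}+B\le1.$$

In particular $B\le1$, so $B-q\le Bp$, and therefore $B\le1-\varpi$. Substituting $p=1-q$ and solving for $q$, we get

$$q\le\varphi(B):=\frac{B(1-\varpi-B)}{1-(1+\varpi)B}.$$

On $[0,1-\varpi]$ the denominator is positive, and $\varphi''(B)=-2\varpi^2/(1-(1+\varpi)B)^3<0$. At $B_0:=2\beta(\varpi)\in[0,1-\varpi]$, direct calculation gives

$$\varphi(B_0)=\beta(\varpi),\qquad\varphi'(B_0)=\frac12\Big(1-\frac1\sigma\Big).$$

So the concave function $\sigma\varphi(B)+(1-\sigma)B/2$ is maximized at $B_0$, with value $\beta(\varpi)$. Since $t\le B/2$, we obtain $\sigma q+(1-\sigma)t\le\beta(\varpi)$, again a contradiction. ■

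The construction in (a) treats the blocks separately, so it also applies to second-order cones of different dimensions, each at least 4. We have not determined the best ratio for $n=3$ or for other $p$-norms.
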